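\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sur}{\mathcal{S}}
\newcommand{\Wf}{\W^{\mathrm{fw}}}
\newcommand{\Wr}{\W^{\mathrm{rt}}}
\newcommand{\Wd}{\W^{\mathrm{dyn}}}
\newcommand{\Wm}{\W^{\mathrm{mon}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\renewcommand\thesubsection{\roman{subsection}}

\title{The Largest Possible Advantage of Dynamic Market Mechanisms for Wind Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study by how much a dynamic market mechanism for wind energy can outperform the forward and real-time mechanisms. We use the two-step model of Tavafoghi and Teneketzis. One seller has one of $M$ stochastically ordered technologies with a common cost support, costs are convex and satisfy strict single crossing, and the buyer's utility is strictly concave. The designer gives weight $\alpha<1$ to the seller's revenue. For every $M$, every $\alpha$, and every limit on the seller's expected exposure to penalties, we determine the exact supremum of the ratio between the optimal dynamic mechanism and the better static mechanism. The supremum is approached with linear costs. It equals $1/\alpha$ when penalties are unrestricted. When penalties are forbidden it is a smaller explicit constant, equal to $M$ for $\alpha=0$. We also show that the corresponding supremum for the gain from wind monitoring is $\sum_{j<M}(1-\alpha)^j$. The upper bounds extend to any number of independent sellers with linear costs.
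\end{abstract}

\section{Introduction}

A wind producer (seller) learns his cost in two steps. A day ahead he knows the state of his equipment, and only shortly before delivery does he know the wind. A forward mechanism fixes the trade after the first step and so cannot respond to the wind. A real-time mechanism waits for the second step and so faces a fully informed seller. A dynamic mechanism lets the seller choose a contract early and a quantity late.

The main theorem of Tavafoghi and Teneketzis \cite[Theorem 3]{TT} states that the dynamic mechanism gives the market designer a higher objective than either static mechanism. That theorem is a ranking, and it does not say how large the difference can be. It also combines two distinct advantages. In the dynamic mechanism the seller reports his technology before he knows the wind, and he can be made to lose money when the wind is poor. A designer who can impose only limited penalties needs to know what each advantage can be worth.

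In this paper we replace the ranking by sharp bounds. Let $M$ be the number of technologies, let $\alpha<1$ be the weight on the seller's revenue, and put $\beta=1-\alpha$ and $A_M=1+\beta+\dots+\beta^{M-1}$. Suppose that the seller's largest possible loss, averaged over technologies, may not exceed $\kappa$ times the value of the optimal real-time mechanism. Over the environments of Section \ref{sec-model}, the supremum of the ratio between the dynamic mechanism and the better static mechanism is
\[
\min\{A_M+\beta\kappa,\;1/\alpha\}\qquad\text{for }\kappa>0 .
\]
For $\kappa=0$ it is $M$ if $\alpha=0$, and otherwise it is
\[
\min\Bigg\{A_M,\ \min_{1\le k<M}\frac1\alpha\bigg(1-\frac{k\beta}{M+\sum_{j=1}^{k-1}\beta^{-j}}\bigg)\Bigg\}.
\]
The last constant measures what sequential reporting alone can achieve.

\textbf{Related work:} The model is a sequential screening problem \cite{CL,ES} with the objective of Baron and Myerson \cite{BM}. The closest works concern sequential screening when the agent may never make a loss. Kr\"ahmer and Strausz \cite{KS1} show that, for a single unit and under a hazard rate condition, a static contract is then optimal. Bergemann, Castro and Weintraub \cite{BCW1} characterize when this happens in the single-unit model. The work in \cite{KS2} shows that sequential contracts can be strictly better with many units, because different units can be priced differently. Our lower bound builds on this observation.

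The earlier ratio bounds that we know for this problem concern $\alpha=0$ and treat the early information as public. The problem then becomes third-degree price discrimination. Its gain over uniform pricing is at most the number of segments, and this is tight \cite{MS,BCW2}. The gain is at most $2$ for concave profit functions with a common support, and \cite{BCW2} applies this bound to sequential screening. Those arguments do not use the incentive constraints on the early report, whereas we determine the worst case with these constraints in place.

The work in \cite{ES} shows that, in a regular model with a continuum of early types, observing the agent's later information is worth nothing. The work in \cite{KS3} shows that it has positive value with discrete types. We determine how large that value can be. The recent papers \cite{San,Yang} address a different question, namely when simple contracts are optimal or robustly optimal.

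Several of our tools are standard. We use Lagrange multipliers for the incentive constraints, as in \cite{KS1,BCW1}, and contracts that hand the surplus to the seller \cite{LM}. We also use widely separated valuations \cite{MS,BCW2}, heavy tails with large surplus and small revenue \cite{HR}, and ironing \cite{My}.

\textbf{Contribution:} Our main result, Theorem \ref{thm-main}, gives the exact constants above. The upper bound sorts the $M$ allocation rules of a dynamic mechanism pointwise into $M$ real-time mechanisms, and it needs no hazard rate condition. The lower bound is a family of environments with linear costs that satisfy all the assumptions of the model. We also determine exactly when the ranking of \cite{TT} is strict (Theorem \ref{thm-strict}) and find the largest gain from monitoring (Theorem \ref{thm-mon}). Theorem \ref{thm-many} extends the upper bounds to many independent sellers with linear costs.

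\textbf{Organization:} Sections \ref{sec-model}--\ref{sec-mech} describe the model, the seller's incentives, and the mechanisms. Section \ref{sec-comp} states the main results. Section \ref{sec-rem} discusses mechanisms without penalties and mechanisms with monitoring. Section \ref{sec-ex} gives numerical values, Section \ref{sec-many} treats many sellers, and Section \ref{sec-con} concludes. The proofs are in Appendices A and B.

\section{Model}\label{sec-model}

We follow \cite{TT}. The buyer has utility $\V(q)$ for a quantity $q\ge0$, and the seller has cost $C(q;\theta)=\int_0^qc(z;\theta)\,dz$. At $T=1$ the seller privately learns his technology, which is $\tau_i$ with probability $p_i>0$ for $i=1,\dots,M$. At $T=2$ he privately learns the wind speed $\omega$, which is independent of the technology. His cost parameter is $\theta=\Theta(\tau_i,\omega)\in[\lo,\hi]$.

We write $F_i$ and $\E_i$ for the distribution of $\theta$ and the expectation given $\tau_i$. We put $F=\sum_ip_iF_i$ and $\E=\sum_ip_i\E_i$.

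\begin{assump}\label{as1}
The function $\V$ is continuously differentiable, increasing and strictly concave, and $\V(0)=0$. The marginal cost $c\ge0$ is continuous and nondecreasing in $z$, and it has a continuous derivative $c_\theta>0$. Moreover, $\V'(0)>c(0;\lo)$, and $\V'(\bar q)\le c(\bar q;\lo)$ for some $\bar q$.
\end{assump}

\begin{assump}\label{as2}
Each $\Theta(\tau_i,\cdot)$ is continuous and strictly decreasing, with range $[\lo,\hi]$, and $\Theta(\tau_i,\omega)$ is nonincreasing in $i$. Each $F_i$ has a positive density $f_i$ on $[\lo,\hi]$.
\end{assump}

These are the assumptions of \cite{TT}, with the following conventions made explicit. Zero output has zero cost and zero utility, single crossing is strict, and efficient trade is bounded and sometimes positive. An \emph{environment} is a specification of the primitives that satisfies both assumptions.

Assumption \ref{as2} gives $F_1\le\dots\le F_M$. Conversely, every ordered family with positive densities arises in this way: take $\omega$ uniform on $[0,1]$ and $\Theta(\tau_i,\omega)=F_i^{-1}(1-\omega)$.

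\section{Mechanism Design and Strategic Behavior}\label{sec-strat}

Let $s(q,\theta)=\V(q)-C(q;\theta)$ be the surplus, and let $m(z,\theta)=\V'(z)-c(z;\theta)$ be the marginal surplus. The efficient quantity $q^e(\theta)$ is the unique maximizer of $s(\cdot,\theta)$. It is continuous and nonincreasing, and it is strictly decreasing where it is positive. Put $\Sur_i^*=\E_i\,s(q^e(\theta),\theta)$ and $\Sur^*=\sum_ip_i\Sur_i^*$. Then $0<\Sur_1^*\le\dots\le\Sur_M^*$.

Let $\mathcal U$ be the buyer's expected utility net of payments, $\R$ the seller's expected revenue net of cost, and $\Sur=\mathcal U+\R$. For a given $\alpha\in[0,1]$, the designer maximizes
\[
\W=\mathcal U+\alpha\R=\Sur-\beta\R,\qquad \beta:=1-\alpha .
\]

Once a technology has been reported, a report of $\omega$ is equivalent to a report of $\theta$. A \emph{contract} is a pair of functions $(q(\theta),t(\theta))$, a quantity and a payment, under which it is optimal to report $\theta$ truthfully. Write $u(\theta)=t(\theta)-C(q(\theta);\theta)$ for the seller's revenue. By the standard envelope characterization (see \cite{BM} and \cite[Lemma 1]{TT}), a pair is a contract if and only if $q$ is nonincreasing and
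\begin{equation}\label{env}
u(\theta)=u(\hi)+r[q](\theta),\qquad r[q](\theta):=\int_\theta^{\hi}C_\theta(q(y);y)\,dy .
\end{equation}
When $u(\hi)=0$, the designer's payoff at $\theta$ is
\[
w[q](\theta):=s(q(\theta),\theta)-\beta\,r[q](\theta).
\]
The \emph{efficient contract with fee $\phi$} has $q=q^e$ and $t=\V(q^e)-\phi$. It gives the buyer $\phi$, and it gives technology $\tau_i$ the expected revenue $\Sur_i^*-\phi$.

\section{Market Mechanisms}\label{sec-mech}

As in \cite{TT}, mechanisms are deterministic. The value of a class of mechanisms is the supremum of $\W$ over that class. Participation implies $\R\ge0$, so every value is at most $\Sur^*$.

\subsection{Forward Mechanism}
At $T=1$ the seller chooses from a menu of fixed quantities and payments. Each technology must obtain a nonnegative expected revenue. We denote the value by $\Wf$.

\subsection{Real-Time Mechanism}
At $T=2$ the seller is offered a single contract with $u\ge0$. By \eqref{env}, the value is
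\[
\Wr=\sup\{\E\,w[q]:\ q\text{ nonincreasing}\}.
\]

\subsection{Dynamic Mechanism}
At $T=1$ the seller chooses from $M$ contracts $(q_i,t_i)$ with revenues $u_i$. Whichever contract he chooses, it is optimal for him to reveal his true $\theta$ at $T=2$. The remaining constraints are therefore
\begin{equation}\label{ic}
\R_i:=\E_iu_i\ge\E_iu_j,\qquad \R_i\ge0\qquad\text{for all }i,j .
\end{equation}
We denote the value by $\Wd$. The \emph{penalty exposure} of the mechanism is
\[
K=\sum_ip_i\max_\theta\,(-u_i(\theta))^+ .
\]
This is the expected collateral needed to cover every loss that the chosen contract can cause. For $\kappa\in[0,\infty]$, let $\W^\kappa$ be the value of the dynamic mechanisms with $K\le\kappa\Wr$. Thus $\W^\infty=\Wd$, and $\W^0$ is the value of the dynamic mechanism with no penalty studied in \cite{TT}.

\section{Comparison of Market Mechanisms}\label{sec-comp}

The proof of \cite[Theorem 3]{TT} compares feasible sets, which yields weak inequalities. We first settle when they are strict.

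\begin{theorem}\label{thm-strict}
In every environment, $\Wr>0$ and $\Wd>\Wf$. If $\alpha<1$, then $\W^\kappa>\Wr$ for every $\kappa>0$. If $\alpha=1$, then $\Wd=\Wr=\Sur^*$.
\end{theorem}

The strict comparison with the real-time mechanism thus requires $\alpha<1$, and \emph{we assume $\alpha<1$ from now on}. Define
\[
A_k=\sum_{j=0}^{k-1}\beta^j,\qquad \lambda_k=\frac{\beta}{M+\sum_{j=1}^{k-1}\beta^{-j}},
\]
and note that $\alpha A_k+\beta^k=1$. Put $\rho(M,0)=M$ and
\begin{equation}\label{rho}
\rho(M,\alpha)=\min\Big\{A_M,\ \min_{1\le k<M}\frac{1-k\lambda_k}{\alpha}\Big\}\qquad(0<\alpha<1).
\end{equation}
We read $1/0$ and an empty minimum as $+\infty$. Our main result is the following.

\begin{theorem}\label{thm-main}
Let $M\ge1$, $\alpha\in[0,1)$ and $\kappa\in[0,\infty]$. Over all environments with $M$ technologies,
\[
\sup\frac{\W^\kappa}{\max\{\Wf,\Wr\}}=\sup\frac{\W^\kappa}{\Wr}=\Gamma(M,\alpha,\kappa):=
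\begin{cases}
\rho(M,\alpha),&\kappa=0,\\
\min\{A_M+\beta\kappa,\ 1/\alpha\},&\kappa>0 .
\end{cases}
\]
Both suprema are approached by environments with $C(q;\theta)=\theta q$ and $\Wf=0$.
\end{theorem}

For the unrestricted dynamic mechanism, the two theorems give
\[
\max\{\Wf,\Wr\}<\Wd\le\Wr/\alpha ,
\]
and the constant $1/\alpha$ cannot be lowered. No multiple of $\Wf$ bounds $\Wd$, or even $\W^0$.

The formula separates the sources of the advantage. Sequential reporting without penalties can yield the factor $\rho$. An arbitrarily small positive exposure raises this to $A_M$, which our proof shows to be the largest factor without penalties even when the technology is public. Each further unit of exposure adds $\beta$, until the factor reaches $1/\alpha$ at $\kappa=\beta^{M-1}/\alpha$.

These are worst-case statements. The extremal environments have very unequal probabilities $p_i$, and their gains from trade are spread over many scales.

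\section{Additional Remarks}\label{sec-rem}

\subsection{Dynamic Mechanism with no Penalty}
Theorem \ref{thm-main} shows exactly when the privacy of the technology lowers the worst-case ratio.

\begin{corollary}\label{cor}
We have $\rho(M,\alpha)<A_M$ if and only if $(M-1)\beta^{M-1}+A_M<M$.
\end{corollary}

For two technologies, $\rho=2-\alpha$ when $\alpha\le\frac12$, and $\rho=(1+\alpha)/(2\alpha)$ when $\alpha\ge\frac12$.

Under the condition of Corollary \ref{cor}, $\Gamma$ jumps at $\kappa=0$. The reason is that a large fee in the contract of a rare technology adds little to $K$, yet it keeps the common technologies away from that contract. There is no jump in a fixed environment, because adding $K/\min_ip_i$ to every payment removes all losses.

\subsection{Dynamic Mechanism with Wind Monitoring}
Suppose that the designer observes $\omega$. A mechanism is then a family $(q_i(\omega),t_i(\omega))$ such that, for all $i$ and $j$,
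\[
\R_i:=\E\big[t_i(\omega)-C(q_i(\omega);\Theta(\tau_i,\omega))\big]\ge\max\Big\{0,\ \E\big[t_j(\omega)-C(q_j(\omega);\Theta(\tau_i,\omega))\big]\Big\}.
\]
Let $\Wm$ be the value. Every dynamic mechanism remains feasible, so $\Wm\ge\Wd$, as observed in \cite[Theorem 5]{TT}.

\begin{theorem}\label{thm-mon}
In every environment, $\Wm\le\Sur^*\le A_M\Wd$. Over all environments with $M$ technologies, $\sup\Wm/\Wd=A_M$, and the supremum is approached with linear costs.
\end{theorem}

In the worst case, then, observing the wind is worth as much as observing all of the seller's information.

\section{Example}\label{sec-ex}

Let $\alpha=\frac12$, as in the example of \cite{TT}. The suprema are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
Ratio & $M=2$ & $M=3$ & $M=5$ & $M=10$\\\hline
Dynamic with no penalty / static & $3/2$ & $8/5$ & $12/7$ & $29/16$\\
Dynamic with $\kappa\downarrow0$ / static & $3/2$ & $7/4$ & $31/16$ & $1023/512$\\
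Dynamic / static & $2$ & $2$ & $2$ & $2$\\
Monitoring / dynamic & $3/2$ & $7/4$ & $31/16$ & $1023/512$\\\hline
\end{tabular}
\end{center}
The values reported in \cite{TT} for an environment with $M=2$ give $\W^0/\Wr\approx1.15$, $\Wd/\Wr\approx1.49$ and $\Wm/\Wd\approx1.02$.

To illustrate the entry $8/5$, take any mechanism with three technologies and no penalty, and cap its allocation rules at $q^e$. Let $q^{(1)}$ be their pointwise maximum and $q^{(2)}$ their pointwise median. Our proof, with $\lambda_2=1/10$, gives
\[
\W\le\tfrac75\,\E\,w[q^{(1)}]+\tfrac15\,\E\,w[q^{(2)}].
\]
Hence one of these two real-time mechanisms achieves at least $5/8$ of $\W$.

\section{Extension to Many Sellers}\label{sec-many}

Consider $N$ sellers, each with $M$ technologies and each satisfying Assumptions \ref{as1} and \ref{as2}. Their cost functions and distributions may differ. The technologies are mutually independent and independent of the vector of wind speeds. The buyer's utility is $\V(\sum_nq^n)$, the revenue $\R$ is summed over sellers, and $\Sur^*$ is the expected efficient surplus.

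As in \cite{TT}, reports are not disclosed, and each seller's constraints are imposed in expectation over the other sellers' information. The exposure $K$ is the sum of the sellers' exposures, computed from these expected revenues.

\begin{theorem}\label{thm-many}
(i) For any joint distribution of the wind speeds, $\alpha\Sur^*\le\Wr$ and $\Sur^*\le A_M\Wd$.

(ii) If the wind speeds are independent and every seller has cost $\theta q$, then $\W^\kappa\le\Gamma(M,\alpha,\kappa)\,\Wr$ for every $\kappa$.
\end{theorem}

The constants do not depend on $N$. The case $N=1$ shows that no better constants hold for all $N$.

\section{Conclusion}\label{sec-con}

For one seller, we determined the largest factor by which a dynamic mechanism can outperform both static mechanisms under each limit on penalty exposure. We did the same for the gain from wind monitoring. The upper bounds persist with many independent sellers who have linear costs. For many sellers with correlated winds or nonlinear costs, we have not determined the sharp factor under limited exposure.

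\begin{thebibliography}{99}
\bibitem{TT} H. Tavafoghi and D. Teneketzis, ``Dynamic market mechanisms for wind energy,'' arXiv:1608.04143, 2016.
\bibitem{CL} P. Courty and H. Li, ``Sequential screening,'' \emph{Rev. Econ. Stud.}, vol. 67, 2000.
\bibitem{ES} P. Es\H{o} and B. Szentes, ``Optimal information disclosure in auctions and the handicap auction,'' \emph{Rev. Econ. Stud.}, vol. 74, 2007.
\bibitem{BM} D. Baron and R. Myerson, ``Regulating a monopolist with unknown costs,'' \emph{Econometrica}, vol. 50, 1982.
\bibitem{KS1} D. Kr\"ahmer and R. Strausz, ``Optimal sales contracts with withdrawal rights,'' \emph{Rev. Econ. Stud.}, vol. 82, 2015.
\bibitem{BCW1} D. Bergemann, F. Castro, and G. Weintraub, ``The scope of sequential screening with ex post participation constraints,'' \emph{J. Econ. Theory}, vol. 188, 2020.
\bibitem{KS2} D. Kr\"ahmer and R. Strausz, ``Optimality of sequential screening with multiple units and ex post participation constraints,'' \emph{Econ. Lett.}, vol. 142, 2016.
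\bibitem{MS} D. Malueg and C. Snyder, ``Bounding the relative profitability of price discrimination,'' \emph{Int. J. Ind. Organ.}, vol. 24, 2006.
\bibitem{BCW2} D. Bergemann, F. Castro, and G. Weintraub, ``Third-degree price discrimination versus uniform pricing,'' \emph{Games Econ. Behav.}, vol. 131, 2022; arXiv:1912.05164.
\bibitem{KS3} D. Kr\"ahmer and R. Strausz, ``Ex post information rents in sequential screening,'' \emph{Games Econ. Behav.}, vol. 90, 2015.
\bibitem{San} S. Sanguanmoo, ``Robustness and simple contracts in sequential screening,'' arXiv:2612.50867.
\bibitem{Yang} F. Yang, ``Screening frontiers,'' arXiv:2602.20087, 2026.
\bibitem{LM} M. Loeb and W. Magat, ``A decentralized method for utility regulation,'' \emph{J. Law Econ.}, vol. 22, 1979.
\bibitem{HR} J. Hartline and T. Roughgarden, ``Simple versus optimal mechanisms,'' in \emph{Proc. ACM EC}, 2009.
\bibitem{My} R. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol. 6, 1981.
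\end{thebibliography}

\appendices
\section{Proofs of the Main Results}

We use three lemmas, which we state here and prove in Appendix B. The first gives the upper bounds. For $0\le\lambda\le\beta/M$ and nonincreasing $q_1,\dots,q_M$, define
\[
\mathcal L_\lambda(q)=\sum_ip_i\,\E_i\Big[s(q_i(\theta),\theta)-(\beta-\lambda M)\,r[q_i](\theta)-\lambda\sum_jr[q_j](\theta)\Big].
\]

\begin{lemma}[sorting]\label{lem-sort}
Let $0\le\lambda\le\beta/M$, and let $0=x_0\le x_1\le\dots\le x_M$ satisfy
\begin{equation}\label{xcond}
x_{h+1}\ge1+\beta x_h-\lambda h\quad(0\le h<M),\qquad \alpha x_1\ge\alpha+\lambda(M-1).
\end{equation}
Then $\mathcal L_\lambda(q)\le x_M\Wr$ for all nonincreasing $q_1,\dots,q_M$.
\end{lemma}

The lower bounds are assembled from simple pieces. A \emph{block} consists of finite measures $\mu_1,\dots,\mu_M$ with finite support in $(0,1)$, together with numbers $P_1,\dots,P_M\in(0,1]$. It describes one tranche of energy. The measure $\mu_i$ gives the weight of each unit surplus $v$ under technology $\tau_i$. Contract $j$ trades the tranche when $v\ge P_j$ and leaves the margin $P_j$ to the buyer. Define
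\begin{align*}
G&=\sum_i\int(\alpha v+\beta P_i)\one\{v\ge P_i\}\,d\mu_i, &
U_{ij}&=\int(v-P_j)^+\,d\mu_i,\\
H&=\max_{0\le P\le1}\sum_i\int(\alpha v+\beta P)\one\{v\ge P\}\,d\mu_i .
\end{align*}
Giving a block a \emph{weight} means multiplying its measures, and hence $G$, $U$ and $H$, by that weight. For a finite collection of blocks, $G$, $U$ and $H$ denote the sums over the blocks.

\begin{lemma}[realization]\label{lem-real}
For every finite collection of blocks there is a sequence of environments with $C(q;\theta)=\theta q$ and $\Wf=0$, each with nonincreasing rules $q_1,\dots,q_M$, along which
\[
\Wr\to H,\qquad \sum_ip_i\E_iw[q_i]\to G,\qquad p_i\E_ir[q_j]\to U_{ij},\qquad p_{i+1}/p_i\to0 .
\]
\end{lemma}

\begin{lemma}[chains]\label{lem-chain}
Let $1\le k\le M$ and $\zeta>0$, with $\alpha\zeta\le\beta^{k-1}$. There are blocks $B_n(k,\zeta)$, $n\ge2$, with $U_{ij}=0$ for $j<i$, such that as $n\to\infty$,
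\[
H\to1,\qquad G\to A_k,\qquad
U_{ij}\to\begin{cases}\beta^{i-1},&i<j\le k,\\ \zeta,&i=j=k,\\ 0,&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-strict}}]
The efficient contract with fee $0$ is a real-time mechanism, so
\begin{equation}\label{lm}
\alpha\Sur^*\le\Wr\le\Wd\le\Sur^* .
\end{equation}
This proves the assertion for $\alpha=1$.

\emph{Real-time mechanism.} Choose $z>0$ and $b>\lo$ with $s(z,b)>0$. For $q=z\one\{\theta\le b\}$ we have $w[q]\ge s(z,b)\one\{\theta\le b\}$, so $\Wr>0$.

Replacing $q$ by $\min\{q,q^e\}$ does not lower $w[q]$. By Helly's selection theorem and bounded convergence, some $q$ therefore attains $\Wr$. This $q$ is positive on a nondegenerate interval, so $\E_ir[q]\ge\E_1r[q]>0$ for all $i$. Offer its contract to every technology at $T=1$, with the payments reduced by $\delta=\min\{\E_1r[q],\kappa\Wr\}$. Then \eqref{ic} holds and $K=\delta$. Hence $\W^\kappa\ge\Wr+\beta\delta$, which exceeds $\Wr$ when $\alpha<1$ and $\kappa>0$.

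\emph{Forward mechanism.} Put $\Delta_i=\Sur_i^*-\max_{q\ge0}\E_is(q,\theta)$. The function $q^e$ is continuous and not constant, and $F_i$ has full support, so $\Delta_i>0$.

Take any forward mechanism. Let $\mathcal U_i$ and $\R_i$ be the buyer's utility and the seller's expected revenue given $\tau_i$, and let $l$ maximize $\mathcal U_l$. Add to the menu the efficient contract with fee $\phi=\Sur_l^*-\R_l$, and note that $\phi\ge\mathcal U_l+\Delta_l$. Assign this contract to every technology that weakly prefers it; these include $\tau_l$. The result satisfies \eqref{ic}. A technology $\tau_i$ that switches loses nothing, and the buyer then obtains $\phi\ge\mathcal U_i+\Delta_l$. Hence $\Wd\ge\Wf+\min_ip_i\Delta_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main} and Corollary \ref{cor}}]
It suffices to prove that $\W^\kappa\le\Gamma\Wr$ always, and that the ratio approaches $\Gamma$ in environments with linear costs and $\Wf=0$.

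\emph{Step 1: upper bound for every $\kappa$.}
By \eqref{env}, $u_i\ge r[q_i]-\max_\theta(-u_i(\theta))^+$. Every dynamic mechanism therefore satisfies
\begin{equation}\label{lag0}
\W\le\mathcal L_0(q)+\beta K .
\end{equation}
The numbers $x_h=A_h$ satisfy \eqref{xcond} with $\lambda=0$. Lemma \ref{lem-sort} gives $\W^\kappa\le(A_M+\beta\kappa)\Wr$, and \eqref{lm} gives $\W^\kappa\le\Wr/\alpha$.

\emph{Step 2: upper bound for $\kappa=0$ and $\alpha>0$.}
Let $1\le k<M$ and $\lambda=\lambda_k$, so that $\lambda\le\beta/M$. A mechanism with $K=0$ has $u_j\ge r[q_j]$ for all $j$. Using \eqref{ic}, we get
\begin{align}
\W&\le\W+\lambda\sum_{i,j}p_i\E_i[u_i-u_j]\nonumber\\
&=\sum_ip_i\E_i\Big[s(q_i(\theta),\theta)-(\beta-\lambda M)u_i-\lambda\sum_ju_j\Big]\le\mathcal L_\lambda(q).\label{lag}
\end{align}
Put $x_1=1+\lambda(M-1)/\alpha$ and $x_{h+1}=x_h+d_h$ for $h\ge1$, where
\[
d_h=\lambda\sum_{j=1}^{k-h}\beta^{-j}\quad(h<k),\qquad d_h=0\quad(h\ge k).
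\]
The last condition in \eqref{xcond} and the condition for $h=0$ clearly hold. For $h\ge1$, let
\[
e_h=x_{h+1}-(1+\beta x_h-\lambda h)=\alpha x_h+d_h+\lambda h-1 .
\]
By the definition of $\lambda_k$,
\[
e_1=\alpha+\lambda\Big(M+\sum_{j=1}^{k-1}\beta^{-j}\Big)-1=0 .
\]
Also $e_{h+1}-e_h=d_{h+1}-\beta d_h+\lambda$, which is $0$ for $h<k$ and $\lambda$ for $h\ge k$. Thus every $e_h$ is nonnegative, and \eqref{xcond} holds. Since $e_k=d_k=0$, we have $x_M=x_k=(1-k\lambda_k)/\alpha$. Lemma \ref{lem-sort} and Step 1 now give $\W^0\le\rho\Wr$.

\emph{Step 3: padding.}
Take $M$ copies of $B_n(1,1)$, relabelled so that each technology plays the role of index $1$ in one copy, and give each copy weight $\eta>0$. We call these blocks the \emph{padding}. As $n\to\infty$, the padding adds $M\eta$ to $G$ and to $H$. It adds $\eta$ to each $U_{ii}$ and nothing to $U_{ij}$ for $j\ne i$.

\emph{Step 4: lower bound for $\kappa>0$.}
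Fix $0<\zeta<\min\{\kappa,\beta^{M-1}/\alpha\}$. Take $B_n(M,\zeta)$ together with the padding. Put $g_M=\zeta$ and $g_i=\eta/2$ for $i<M$, with $\eta$ so small that $\sum_ig_i<\kappa$. For large $n$ we have $H>1$, $U_{ii}>g_i$, and $U_{ii}-g_i>U_{ij}$ for all $j<i$.

Apply Lemma \ref{lem-real}, and use the contracts with revenues $u_i=r[q_i]-g_i/p_i$. Then $p_i\E_iu_i\to U_{ii}-g_i>0$, while
\[
p_i\E_iu_j=p_i\E_ir[q_j]-(p_i/p_j)\,g_j .
\]
For $j<i$ this tends to $U_{ij}$, and for $j>i$ it tends to $-\infty$. Hence \eqref{ic} eventually holds, and so does $K=\sum_ig_i\le\kappa\Wr$. The objective tends to $G+\beta K$. Letting $n\to\infty$ and then $\eta\to0$, we see that the supremum is at least $A_M+\beta\zeta$. Since $A_M+\beta^M/\alpha=1/\alpha$, letting $\zeta$ increase to its upper limit gives $\Gamma$.

\emph{Step 5: lower bound for $\kappa=0$.}
Call $\sum_{i,j}(U_{ii}-U_{ij})$ the \emph{slack} of a collection. Suppose that some chains, with weights summing to $1$, have nonnegative limiting slack and $G\to G^*$. We claim that the supremum is at least $G^*$.

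Replace each chain by its $M!$ relabellings, each with $1/M!$ of its weight. This preserves $G$, $H$ and the slack, and it makes $U_{ii}-U_{ij}$ the same for all $i\ne j$. After adding the padding, we have $U_{ii}>U_{ij}$ for all $i\ne j$ when $n$ is large. Along the sequence of Lemma \ref{lem-real}, the contracts with $u_i=r[q_i]$ eventually satisfy \eqref{ic}. They have $K=0$, and their ratio $\W/\Wr$ tends to $G/H$. Letting $n\to\infty$ and then $\eta\to0$ proves the claim.

By Lemma \ref{lem-chain}, the limiting slack of $B_n(k,\zeta)$ is
\[
(M-1)\zeta-\sum_{i<k}(k-i)\beta^{i-1}=(M-1)\zeta-\sum_{j=1}^{k-1}A_j .
\]
If $\alpha=0$, take $k=M$ and $\zeta$ large. This gives $G^*=M$.

If $\alpha>0$, take $\zeta=\beta^{k-1}/\alpha$ and denote the limiting slack by $\sigma_k$. Put $D_k=(M-1)\beta^{k-1}+A_k$, which equals $\beta^k/\lambda_k$. Since $\sum_{j=1}^{k-1}A_j=(k-A_k)/\alpha$, we have
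\[
\sigma_k=\frac{D_k-k}{\alpha},\qquad \sigma_k-\sigma_{k+1}=D_k,\qquad \sigma_1\ge0 .
\]
If $\sigma_M\ge0$, the chain with $k=M$ gives $G^*=A_M$. Otherwise there is $k<M$ with $\sigma_k\ge0>\sigma_{k+1}$. Give weight $\pi=\sigma_k/D_k\in[0,1)$ to chain $k+1$ and weight $1-\pi$ to chain $k$. The limiting slack is then zero, and
\[
G^*=A_k+\pi\beta^k=A_k+\frac{\beta^k}{\alpha}-\frac{k\beta^k}{\alpha D_k}=\frac{1-k\lambda_k}{\alpha}.
\]
In both cases $G^*$ is one of the terms in \eqref{rho}, so $G^*\ge\rho$. By Steps 1 and 2, the supremum equals $G^*=\rho$.

In the second case $G^*<A_{k+1}\le A_M$. Thus, for $\alpha>0$, we have $\rho<A_M$ exactly when $D_M<M$. For $\alpha=0$ neither inequality holds. This proves the corollary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-mon}}]
\emph{Upper bound.} Assign the efficient contract with fee $\Sur_k^*$ to the technologies $\tau_i$ with $i\ge k$. Assign zero quantity and zero payment to the others. This satisfies \eqref{ic}. With $J_k=\sum_{i\ge k}p_i\Sur_i^*$ and $J_{M+1}=0$, we get
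\[
\Wd\ge J_k-\beta\sum_{i>k}p_i(\Sur_i^*-\Sur_k^*)\ge J_k-\beta J_{k+1}.
\]
Multiplying by $\beta^{k-1}$ and summing over $k$ gives $A_M\Wd\ge J_1=\Sur^*$.

\emph{The environment.} Let $C(q;\theta)=\theta q$ and $[\lo,\hi]=[1,3]$. For small $\epsilon>0$, put $v_h=\epsilon^{2(M-h)+1}$. Let $(\gamma_h)$ and $(p_h)$ be the probability vectors proportional to $(\epsilon^h)$ and $(\beta^{M-h}\epsilon^h)$. There is then a number $Z>0$ with
\[
Zp_h\gamma_hv_h=\beta^{M-h}\qquad(h=1,\dots,M).
\]
Let $\eta>0$ be much smaller. Below, the constants in $O(\eta)$ may depend on $\epsilon$. Choose $\V$ with $\V'\le2$, $\V'(Z)\le1$ and $\V(Z)\ge(2-\eta)Z$.

Let $\omega$ be uniform on $[0,1]$. Take disjoint closed intervals $I_1<\dots<I_M$ in $(0,1)$, of lengths $(1-\eta)\gamma_h$. Write $\Theta_i=\Theta(\tau_i,\cdot)$. Let $\Theta_M$ be piecewise linear and strictly decreasing from $3$ to $1$, within $\eta/2$ of $2-v_h$ on each $I_h$, and linear after $I_M$.

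For $i<M$, let $\Theta_i=\Theta_M$ up to the right end of $I_i$. Continue $\Theta_i$ with slope $-\eta'$ to the right end of $I_M$, and then linearly to $\Theta_i(1)=1$. Here $0<\eta'\le\eta/2$ is smaller than every absolute slope of $\Theta_M$. Assumption \ref{as2} holds, and
\[
|\Theta_i-(2-v_{\min\{i,h\}})|\le\eta\ \text{ on }I_h,\qquad \Theta_j=\Theta_i\ \text{ on }I_i\ \text{ for }j\ge i .
\]

\emph{With monitoring.} Put $q_i(\omega)=Z\one\{\omega\in I_i\}$ and $t_i=\Theta_iq_i$. Truthful reporting earns zero. If $\tau_j$ reports $\tau_i$, he earns $\E[(\Theta_i-\Theta_j)q_i]\le0$. Therefore
\[
\Wm\ge\sum_iZp_i\gamma_iv_i-O(\eta)=A_M-O(\eta).
\]

\emph{Without monitoring.} Take any dynamic mechanism, and put $y_i=\min\{q_i(2-v_i-\eta)/Z,\,1\}$. We have $s(q,\theta)\le(2-\theta)^+\min\{q,Z\}$. Moreover, $q_i$ is nonincreasing, and $\Theta_i\ge2-v_i-\eta$ on every $I_h$. Hence
\[
p_i\E_is(q_i(\theta),\theta)\le y_iZp_i\sum_h\gamma_hv_{\min\{i,h\}}+O(\eta)=\beta^{M-i}y_i+O(\epsilon)+O(\eta).
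\]
For $i<j$, equations \eqref{env} and \eqref{ic} give
\[
\R_j\ge\E_ju_i-\E_iu_i=\int_1^3q_i(\theta)\,\big(F_j(\theta)-F_i(\theta)\big)\,d\theta .
\]
The integrand is nonnegative. On $(2-v_j+\eta,\,2-v_i-\eta)$ we have $q_i\ge y_iZ$, $F_j\ge(1-\eta)\gamma_j$ and $F_i\le\eta$. Thus $p_j\R_j\ge\beta^{M-j}y_i-O(\epsilon)-O(\eta)$. With $\bar y_j=\max_{i\le j}y_i$ and $\bar y_0=0$, it follows that
\[
\W\le\sum_j\beta^{M-j}(\bar y_j-\beta\bar y_{j-1})+O(\epsilon)+O(\eta)=\bar y_M+O(\epsilon)+O(\eta).
\]
The errors are uniform over mechanisms, and $\bar y_M\le1$. Letting $\eta\to0$ and then $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-many}}]
(i) For realized costs, let $S(J)$ be the largest surplus obtainable from a set $J$ of sellers. In the Vickrey--Clarke--Groves (VCG) mechanism on $J$, truthful reporting is dominant, and seller $n$ earns $\Delta_n(J)=S(J)-S(J\setminus\{n\})\ge0$.

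Let $(q^n)$ be efficient for $J$, with total $Q$ and costs $C^n$. Then $\Delta_n(J)\le\V(Q)-\V(Q-q^n)-C^n$. Let $J'\subseteq J$ and $Q'=\sum_{n\in J'}q^n$. Concavity gives
\[
\sum_{n\in J'}[\V(Q)-\V(Q-q^n)]\le\V(Q)-\V(Q-Q')\le\V(Q').
\]
Consequently,
\begin{equation}\label{vcg}
\sum_{n\in J'}\Delta_n(J)\le S(J').
\end{equation}
Running VCG on all sellers at $T=2$ therefore gives $\Wr\ge\Sur^*-\beta\Sur^*=\alpha\Sur^*$.

Next, let $\mathcal J_k$ be the set of sellers whose technology has index at least $k$. At $T=1$, admit the sellers who report such a technology, and run VCG among them at $T=2$. Charge each admitted seller the expected VCG revenue that he would obtain with his $k$th technology. By independence and Assumption \ref{as2}, a seller's expected VCG revenue on entering is nondecreasing in his technology. Truthful reporting is therefore an equilibrium, and it is individually rational.

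A seller with index $k$ earns zero in expectation, and the fees are nonnegative. Hence \eqref{vcg} gives $\R\le\E S(\mathcal J_{k+1})$, so $\Wd\ge\E S(\mathcal J_k)-\beta\,\E S(\mathcal J_{k+1})$. Multiplying by $\beta^{k-1}$ and summing gives $A_M\Wd\ge\Sur^*$.

(ii) The bound $1/\alpha$ follows from (i). For the other bounds, take $\lambda$ and $x:=x_M\ge1$ from Step 1 of the proof of Theorem \ref{thm-main}, or from Step 2 if $K=0$. It suffices to prove that $\W\le x\Wr+\beta K$.

We use ironing \cite[Section 6]{My} in the following form. Let $\theta$ have a positive density on an interval, and let $\psi(\theta)$ be integrable. Integrate $\psi$ in the quantile scale, take the convex envelope, and call its derivative $\bar\psi$. Then $\bar\psi$ is nondecreasing and $\bar\psi\ge\inf\psi$. For every bounded nonincreasing $Q$ we have $\E[\psi Q]\ge\E[\bar\psi Q]$, with equality if $Q$ is a nonincreasing function of $\bar\psi$.

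Fix a seller and suppress his index. By independence and linearity, his quantities $Q_i(\theta)$ and revenues $u_i(\theta)$, averaged over the other sellers, satisfy \eqref{env} and \eqref{ic}. With $f=\sum_ip_if_i$, define
\[
\psi_i(\theta)=\theta+\frac{(\beta-\lambda M)p_iF_i(\theta)+\lambda F(\theta)}{p_if_i(\theta)},\qquad
\varphi(\theta)=\theta+\beta\frac{F(\theta)}{f(\theta)} .
\]
Iron $\psi_i$ under $F_i$ and $\varphi$ under $F$. Let $X=\bar\psi_i(\theta)$, where $\tau_i$ is the realized technology, and let $Y=\bar\varphi(\theta)$. Put
\[
\V^*(y)=\max_{q\ge0}[\V(q)-yq]=\int_0^\infty(\V'(z)-y)^+dz .
\]
Apply the argument for \eqref{lag0} or \eqref{lag} to each seller, and use $\E_ir[Q]=\int QF_i\,d\theta$. This gives
\begin{equation}\label{many1}
\W-\beta K\le\E\Big[\V\Big(\sum_nq^n\Big)-\sum_n\psi^nq^n\Big]\le\E\Big[\V\Big(\sum_nq^n\Big)-\sum_nX^nq^n\Big]\le\E\,\V^*(\min_nX^n).
\end{equation}
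In real time, buy the quantity that attains $\V^*(\min_nY^n)$ from the seller with the smallest $Y^n$, breaking ties by index. Each seller's expected quantity is then a bounded nonincreasing function of his $Y^n$. With the payments given by \eqref{env} and $u(\hi)=0$, we obtain
\begin{equation}\label{many2}
\Wr\ge\E\,\V^*(\min_nY^n).
\end{equation}

We now compare $X$ and $Y$ for one seller. Fix $a\in\mathbb R$. The proof of Lemma \ref{lem-sort} applies unchanged to the surplus $s(q,\theta)=(a-\theta)q$ on $0\le q\le1$, with $q^e=\one\{\theta\le a\}$. Taking $Q_i=\one\{\bar\psi_i<a\}$, we get
\begin{equation}\label{icx}
\E(a-X)^+=\mathcal L_\lambda(Q_1,\dots,Q_M)\le x\sup_{Q}\E[(a-\varphi)Q]\le x\,\E(a-Y)^+ .
\end{equation}
Here the supremum is over nonincreasing $Q$ with values in $[0,1]$.

Independently for each seller, let $\tilde X^n=X^n$ with probability $1/x$, and let $\tilde X^n=+\infty$ otherwise. By \eqref{icx}, $\E(a-\tilde X^n)^+\le\E(a-Y^n)^+$ for all $a$. We also have the identity
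\[
(a-\min\{y,y'\})^+=(a-y')^++(\min\{a,y'\}-y)^+ .
\]
By this identity and independence, replacing $\tilde X^n$ by $Y^n$ for one seller at a time never lowers the expectation of $(a-\min)^+$. The seller with the smallest $X^n$ is retained with probability $1/x$. Therefore
\[
\E(a-\min_nY^n)^+\ge\E(a-\min_n\tilde X^n)^+\ge x^{-1}\,\E(a-\min_nX^n)^+ .
\]
Put $a=\V'(z)$ and integrate over $z$. Together with \eqref{many1} and \eqref{many2}, this gives $\W\le x\Wr+\beta K$.
\end{proof}

\section{Proof of Lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-sort}}]
Replacing $q_i$ by $\min\{q_i,q^e\}$ preserves monotonicity. It does not lower the surplus, and it does not raise $r[q_i]$. Since $0\le\lambda\le\beta/M$, it does not lower $\mathcal L_\lambda$. We may therefore assume that $q_i\le q^e$.

Let $q^{(1)}(\theta)\ge\dots\ge q^{(M)}(\theta)$ be the numbers $q_i(\theta)$ in decreasing order. Each $q^{(k)}$ is nonincreasing. We show that, for every $i$ and $\theta$,
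\begin{equation}\label{point}
s(q_i(\theta),\theta)-(\beta-\lambda M)r[q_i](\theta)-\lambda\sum_jr[q_j](\theta)\le\sum_{k=1}^M(x_k-x_{k-1})\,w[q^{(k)}](\theta).
\end{equation}
The right side does not depend on $i$, so taking expectations proves the lemma.

Fix $i$ and $\theta$. For nonincreasing $q$, we can write
\[
s(q(\theta),\theta)=\int_0^\infty m(z,\theta)\one\{q(\theta)>z\}\,dz,\qquad r[q](\theta)=\int_0^\infty a[q](z)\,dz,
\]
where
\[
a[q](z)=\int_\theta^{\hi}c_\theta(z;y)\one\{q(y)>z\}\,dy .
\]
It suffices to prove \eqref{point} for the integrands at each $z$.

Fix $z$, and put $v=m(z,\theta)$ and $a_k=a[q^{(k)}](z)$. The sets $\{y:q_j(y)>z\}$ are initial segments of $[\lo,\hi]$, so they are nested. The $k$th largest of them is $\{y:q^{(k)}(y)>z\}$. Hence $a_1\ge\dots\ge a_M$ is a rearrangement of the numbers $a[q_j](z)$.

Let $n$ be the number of these sets that contain $\theta$. Then $a_k=0$ for $k>n$. If $n=0$, both integrands vanish. Suppose that $n\ge1$, and let $b$ be the supremum of the largest set. Since $q^{(1)}\le q^e$, continuity gives $m(z,b)\ge0$. As $a_1=v-m(z,b)$, we have
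\begin{equation}\label{cone}
v\ge a_1\ge\dots\ge a_n\ge0 .
\end{equation}
The right integrand is $\sum_{k\le n}(x_k-x_{k-1})(v-\beta a_k)$, which is nonnegative. If $q_i(\theta)\le z$, the left integrand is nonpositive, and we are done. If $q_i(\theta)>z$, then $a[q_i](z)\ge a_n$, and it suffices to prove that
\[
v-(\beta-\lambda M)a_n-\lambda\sum_{k\le n}a_k\le\sum_{k\le n}(x_k-x_{k-1})(v-\beta a_k).
\]
This inequality is linear in $(v,a_1,\dots,a_n)$. The cone \eqref{cone} is generated by the vectors with $v=a_1=\dots=a_h=1$ and $a_{h+1}=\dots=a_n=0$, for $0\le h\le n$. For $h<n$ the inequality reads $1-\lambda h\le x_n-\beta x_h$. For $h=n$ it reads $\alpha+\lambda(M-n)\le\alpha x_n$. Both follow from \eqref{xcond} and the monotonicity of $(x_h)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-real}}]
We first build a model with atoms and a piecewise linear $\V$, and then we smooth it.

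\emph{Construction.} Number the blocks $\ell=1,\dots,L$, with data $\mu_i^\ell$ and $P_i^\ell$. Let $C(q;\theta)=\theta q$ and $[\lo,\hi]=[1,L+2]$. For small $\epsilon>0$, put
\[
a_\ell=L+2-\ell,\qquad Z_\ell=\epsilon^{-(M+\ell)},\qquad p_i=\epsilon^i\Big/\sum_j\epsilon^j .
\]
Let $\V'$ equal $a_1,\dots,a_L$ on consecutive intervals of lengths $Z_1,\dots,Z_L$, and $\frac12$ afterwards.

Let $\hat\mu_i^\ell$ be the image of $\mu_i^\ell$ under $v\mapsto a_\ell-v$. It is supported in $(a_\ell-1,a_\ell)$. Given $\tau_i$, let $\theta$ have the law
\[
\sum_{j\le i}\sum_\ell\frac{\hat\mu_j^\ell}{p_jZ_\ell},
\]
completed to a probability measure by an atom at $L+2$. The displayed measure has mass $O(\epsilon^2)$. Thus, for small $\epsilon$, the law is well defined, $F_1\le\dots\le F_M$, and $\E_i\theta>L+1$.

On $\{\theta\le a_\ell\}$, only the blocks $\ell'\ge\ell$ carry mass. Hence
\begin{equation}\label{sep}
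Z_\ell\,p_i\,dF_i=d\hat\mu_i^\ell+\big(\text{a nonnegative measure of mass }O(\epsilon)\big)\qquad\text{on }\{\theta\le a_\ell\}.
\end{equation}
Indeed, every other term has a coefficient $(Z_\ell/Z_{\ell'})(p_i/p_j)\le\epsilon$.

\emph{The rules.} Put $q_j(\theta)=\sum_\ell Z_\ell\one\{\theta\le a_\ell-P_j^\ell\}$. The thresholds are nonincreasing in $\ell$, so the traded tranches always form an initial segment. Writing $v_\ell=a_\ell-\theta$, we obtain
\[
r[q_j](\theta)=\sum_\ell Z_\ell(v_\ell-P_j^\ell)^+,\qquad
w[q_j](\theta)=\sum_\ell Z_\ell(\alpha v_\ell+\beta P_j^\ell)\one\{v_\ell\ge P_j^\ell\}.
\]
By \eqref{sep}, $p_i\E_ir[q_j]=U_{ij}+O(\epsilon)$ and $\sum_ip_i\E_iw[q_i]=G+O(\epsilon)$. Define $q_0$ in the same way, using in each block a margin that attains its $H$. Then $\E\,w[q_0]=H+O(\epsilon)$.

\emph{The real-time value.} Define
\[
\Phi(a)=\sup_{b\in\mathbb R}\E\big[(a-\alpha\theta-\beta b)\one\{\theta\le b\}\big].
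\]
Any $b>a$ is dominated by $b=a$, so we may restrict to $b\le a$. The function $\Phi$ is nonnegative, nondecreasing and $1$-Lipschitz, and it vanishes for $a\le1$. By \eqref{sep}, $\sum_\ell Z_\ell\Phi(a_\ell)=H+O(\epsilon)$.

For linear costs and nonincreasing $q$, put $b(z)=\sup\{\theta:q(\theta)>z\}$ for $z<q(\lo)$. Then
\[
w[q](\theta)=\int_0^{q(\lo)}\big(\V'(z)-\alpha\theta-\beta b(z)\big)\one\{q(\theta)>z\}\,dz .
\]
Every environment with linear costs therefore satisfies, with its own $\V$ and $\Phi$,
\begin{equation}\label{phi}
\Wr\le\int_0^\infty\Phi(\V'(z))\,dz .
\end{equation}

\emph{Smoothing.} Fix $\epsilon$ and let $\eta\to0$. Replace $\V'$ by continuous, positive, strictly decreasing functions $\V_\eta'\le\V'$ that converge to $\V'$ almost everywhere. With probability $1-\eta$, replace $\theta$ by $\theta-\eta\xi$, where $\xi\in[0,1]$ is independent and has a smooth density. With probability $\eta$, replace $\theta$ by a uniform variable on $[1,L+2]$.

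For small $\eta$, the new distributions are ordered and have positive densities on $[1,L+2]$, so we obtain an environment. We still have $\E_i\theta>L+1\ge\V_\eta'$. Every fixed positive quantity thus has negative expected surplus, and $\Wf=0$.

The rules $q_0,\dots,q_M$ are left-continuous, and the perturbation $\eta\xi$ moves $\theta$ to the left. By bounded convergence, all the expectations computed above for these rules converge to their unsmoothed values.

Finally, for $b\le a$,
\[
\big(a-\alpha(\theta-\eta\xi)-\beta b\big)\one\{\theta-\eta\xi\le b\}\le\big(a+\eta-\alpha\theta-\beta(b+\eta)\big)\one\{\theta\le b+\eta\}.
\]
So the smoothed function satisfies $\Phi_\eta(a)\le\Phi(a+\eta)+\eta a\le\Phi(a)+\eta(1+a)$ for $a\ge1$, and it vanishes for $a\le1$. By \eqref{phi},
\[
\limsup_{\eta\to0}\Wr\le\sum_\ell Z_\ell\Phi(a_\ell)=H+O(\epsilon).
\]
The rule $q_0$ gives the matching lower bound. Letting $\epsilon\to0$, with $\eta$ small enough for each $\epsilon$, completes the proof.
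\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-chain}}]
By \emph{surplus $y$ at $v$} we mean an atom of mass $y/v$ at $v$. Define the block as follows.
\begin{itemize}
\item For $i<k$, the measure $\mu_i$ has surplus $\beta^{i-1}$ at $n^{-i}$, and $P_i=n^{-i}$.
\item The measure $\mu_k$ has surplus $\zeta/n$ at each of the $n$ points $n^{-k},\dots,n^{-(k+n-1)}$. It also has surplus $\beta^{k-1}-\alpha\zeta$ at $n^{-(k+n)}$, and $P_k=n^{-(k+n)}$.
\item For $i>k$, we put $\mu_i=0$ and $P_i=1$.
\end{itemize}
The total surplus does not depend on $n$.

Let $P$ be a power of $1/n$, and consider surplus $y$ at one of the points $v$ above. If $v=P$, it contributes $y$ to $\int(\alpha v+\beta P)\one\{v\ge P\}$ and nothing to $\int(v-P)^+$. If $v>P$, it contributes $\alpha y+O(y/n)$ to the first integral and $y-O(y/n)$ to the second. If $v<P$, it contributes nothing to either. This gives the stated values of $U_{ij}$, and
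\[
G\to A_{k-1}+\alpha\zeta+(\beta^{k-1}-\alpha\zeta)=A_k .
\]

The maximum that defines $H$ is attained at one of the points $n^{-1},\dots,n^{-(k+n)}$. Up to $O(1/n)$, the value at $n^{-i}$ with $i<k$ is $\beta^{i-1}+\alpha A_{i-1}=1$. The value at the last point is $\beta^{k-1}-\alpha\zeta+\alpha(A_{k-1}+\zeta)=1$, again up to $O(1/n)$. At every other point the value is at most
\[
\zeta/n+\alpha(A_{k-1}+\zeta)+O(1/n)\le1+O(1/n),
\]
because $\alpha\zeta\le\beta^{k-1}$. Hence $H\to1$.
\end{proof}

\end{document}
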